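# Latent-Gibbs: Bayesian Inference for Inverse Problems with Nonsmooth Priors in $d^{o(1)}$ Exact Solves

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many exact solves are needed to sample the posterior of a $d$-dimensional linear inverse problem when a cheap operator of constant relative accuracy is available. We introduce Latent-Gibbs, which needs
$$\exp\Big(O\big(\sqrt{\log(d/\epsilon)\log\log(d/\epsilon)}\big)\Big)=(d/\epsilon)^{o(1)}$$
exact solves to reach total variation error $\epsilon$ on average over the data. The bound holds from a cold start, for every observation operator and every noise level, including zero. It covers nonsmooth priors such as the elastic net and total variation with a Gaussian factor, and non-Gaussian noise of the same type. Two lower bounds delimit the result. Without adjoint solves, every sampler needs $\Omega(d)$ solves. If accuracy is required for every datum, $d^{\Omega(1)}$ solves are needed even with adjoints.

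## 1 INTRODUCTION

Consider the problem of inferring $x\in\mathbb R^{d_x}$ from
$$y=Ax+\sigma e\in\mathbb R^{d_y},\qquad A=OF. \tag{1}$$
The observation operator $O$ is cheap, the forward operator $F$ is expensive, and a cheap approximation $\widetilde F$ is given. A typical $\widetilde F$ is a preconditioner, whose spectral error $\|I-\widetilde F^{-1}F\|$ does not shrink as the dimension $d=d_x+d_y$ grows.

With such a preconditioner, a linear system is solved in logarithmically many iterations. We ask whether posterior sampling can be almost as cheap when the noise is arbitrarily small and the prior has kinks.

Chen and Biros (2026a) introduced Latent-IMH, an independence Metropolis–Hastings sampler whose acceptance ratio does not involve the likelihood. This removes the dependence on $\sigma$. Their mixing theorem requires the log-weight to have a bounded Lipschitz constant on a ball of radius about $\sqrt d$, which for a Gaussian prior means spectral error $O(d^{-1/2})$. The bounds for Proximal-IMH (Chen and Biros, 2026b) assume a smooth prior and grow linearly in $d$.

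For composite targets, Liu and Chewi (2026) use $\widetilde O(\sqrt d)$ oracle calls times a condition number, which for (1) grows like $\|A\|^2/\sigma^2$. OpenAI (2026) obtains $d^{o(1)}$ gradient queries for $C^2$ potentials with Hessian between $I$ and $2I$. Smoothing the kinks to total variation accuracy makes the condition number a power of $d$, so that result does not give a subpolynomial bound here.

Gibbs samplers based on Gaussian scale mixtures treat kinks exactly (Park and Casella, 2008; Kuric et al., 2025). The mixing bounds of Lee and Zhang (2024) for such samplers are polynomial. Each step also needs a reweighted least-squares solve that $\widetilde F$ need not precondition. All earlier bounds known to us for these posteriors grow like a power of $d$ or of $1/\sigma$.

**We make three contributions.**

➊ We show that, for typical data, the kinks that the posterior can reach satisfy a matrix inequality that is uniform in the operator and the noise (Section 3).

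➋ Under that inequality we construct a Gibbs sampler that mixes in $d^{o(1)}$ steps, and we implement each step with $d^{o(1)}$ solves. This gives the main result, Theorem 4.4.

➌ We prove that adjoint solves and averaging over the data are both necessary (Theorem 4.5).

## 2 PROBLEM SETTING AND METHODS

### 2.1 Problem setting

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $C,c$ for absolute constants.

**Assumption 2.1.** $F$ and $\widetilde F$ are invertible, $O$ has full row rank, $\sigma\ge0$, and $K=\widetilde F^{-1}F$ satisfies $\|I-K\|\le1/2$.

**Assumption 2.2.** The vector $\xi=(x,e)\in\mathbb R^d$ has mean zero and density proportional to
$$\exp\Big(-\tfrac12|\xi|^2-\sum_{i=1}^n\big|\langle a_i,\xi\rangle-b_i^0\big|\Big).$$
There are $r,\beta\ge1$ and a partition of the terms into groups with the following properties. The vectors in a group are supported on a block of at most $r$ coordinates and satisfy $\sum|a_i|\le\beta$. Each coordinate lies in at most $r$ blocks.

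**Remark.** The elastic net, and anisotropic total variation with a Gaussian factor, have this form with $r,\beta=O(1)$. Our bounds depend on $n$ only through $\log n$. They therefore also apply to integrals of kinks, after a symmetric quadrature with $\mathrm{poly}(d/\epsilon)$ nodes that changes the law by $O(\epsilon)$. Examples are:

- any even convex Lipschitz function, since $\varphi(t)=\varphi(0)+\frac12\int(|t-b|-|b|)\,\varphi''(db)$;
- isotropic total variation, smoothed or not, since $\sqrt{|u|^2+\gamma^2}=\sqrt{\pi/2}\,\mathbb E|\langle G,u\rangle-\gamma G_0|$ for independent standard Gaussians $G,G_0$.

An *exact solve* is one product with $F$, $F^{-1}$, or a transpose of either. Operations with $O$ and $\widetilde F$ are not counted. The *error* of a sampler with output $\hat x$ is
$$\mathbb E_y\big\|\mathrm{Law}(\hat x\mid y)-\pi(\cdot\mid y)\big\|_{\rm TV},$$
where $y$ follows (1). Given $\epsilon\in(0,1)$, we set $\ell=C\log(2dnr\beta/\epsilon)$ with $C$ large.

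#### 2.1.1 Latent coordinates and the screened posterior

We use the change of variables behind Latent-IMH. Let $\tilde\xi_0$ be the least-norm solution of $[O\widetilde F\ \ \sigma I]\tilde\xi=y$. Let the columns of $N$ be an orthonormal basis of the kernel of this matrix. Put
$$\xi_0=\mathrm{diag}(K^{-1},I)\tilde\xi_0,\qquad T=\mathrm{diag}(K^{-1},I)N,\qquad H=T^\top T.$$
The solutions of (1) are exactly the vectors $\xi_0+Tz$, and $\frac49I\preceq H\preceq4I$. Set $v_i=T^\top a_i$, $b_i=b_i^0-\langle a_i,\xi_0\rangle$ and $r_i(z)=\langle v_i,z\rangle-b_i$. The exact posterior is
$$\pi(z)\propto\exp\Big(-\tfrac12|\xi_0+Tz|^2-\sum_i|r_i(z)|\Big). \tag{2}$$
Let $V$ have rows $v_i^\top$. By a *product* we mean a multiplication by $H$, $V$ or $V^\top$, or a draw from $\mathcal N(0,H)$. Each costs at most two exact solves.

We next remove the kinks that the posterior cannot reach. Compute $\hat z$ by $C\ell$ Richardson iterations for $Hz=-T^\top\xi_0$. Draw $C\ell$ standard Gaussian vectors $\zeta$, and let $\hat c_i^2$ be twice the average of $\langle v_i,\zeta\rangle^2$. Keep the indices in
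$$\mathcal K=\{i:\ \hat c_i>0,\ |r_i(\hat z)|\le2\sqrt\ell\,\hat c_i\}.$$
For $i\notin\mathcal K$, replace $|r_i(z)|$ by $\mathrm{sign}(r_i(\hat z))\,r_i(z)$. This gives the *screened posterior*
$$\mu(z)\propto\exp\Big(-\tfrac12z^\top Hz+\langle g,z\rangle-\sum_{i\in\mathcal K}|r_i(z)|\Big), \tag{3}$$
where $g$ collects the linear terms.

### 2.2 Gibbs sampling with Poisson pins

For $a\ge0$ define
$$f_a(t)=\sqrt{2/\pi}\int_a^\infty\big(1-e^{-t^2/2s^2}\big)\,ds.$$
Then $f_0(t)=|t|$, and for $a>0$ we have $f_a'(t)=\sqrt{2/\pi}\int_0^{t/a}e^{-u^2/2}du$. So $f_a$ is convex and 1-Lipschitz, $f_a''\le1/a$, and $|t|-a\le f_a(t)\le|t|$.

Let $\mu_\circ$ be (3) with $|\cdot|$ replaced by $f_{s_0}$, where $s_0=e^{-3\ell}$. Then $\|\mu_\circ-\mu\|_{\rm TV}\le ns_0$. A *pin* is a pair $(i,s)$ with $i\in\mathcal K$ and width $s\ge s_0$.

**Algorithm 1 (Latent-Gibbs).** Draw $z\sim\mathcal N(0,I)$. Repeat $\lceil70\ell/h\rceil$ times:

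1. Draw $w\sim\mathcal N(z,hI)$.
2. Draw a Poisson process of pins with intensity $k_{i,s}(z)\,ds$, where $k_{i,s}(z)=\sqrt{2/\pi}\,e^{-r_i(z)^2/2s^2}$.
3. Draw $z\sim\mathcal N(Q^{-1}g',Q^{-1})$, where
$$Q=H+\frac Ih+\sum_{\text{pins}}\frac{v_iv_i^\top}{s^2},\qquad g'=g+\frac wh+\sum_{\text{pins}}\frac{b_iv_i}{s^2}.$$

Return the first $d_x$ coordinates of $\xi_0+Tz$.

As a function of $z$, the likelihood of the pins of width at most $\bar s$ is proportional to
$$\prod_{\text{pins}}e^{-r_i(z)^2/2s^2}\cdot\exp\sum_i(f_{s_0}-f_{\bar s})(r_i(z)). \tag{4}$$
Letting $\bar s\to\infty$ shows that step 3 draws from the conditional law of $z$ given $w$ and the pins. So Algorithm 1 is an exact Gibbs sampler for $\mu_\circ$. Step 1 comes from the proximal sampler (Lee et al., 2021). Step 2 is the Lévy process form of the Laplace scale mixture (Polson and Scott, 2012).

Narrow pins make $Q$ badly conditioned. We therefore add them in a few nearly orthogonal batches.

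**Algorithm 2 (applying $Q^{-1}$).** Discard the pins with $s>s_1$. Give each other pin an independent uniform time stamp in $[0,1]$. Set $Q_0=H+I/h$. For $j=0,\dots,q-1$:

1. From $C\ell/\theta^2$ draws of $\mathcal N(0,Q_j^{-1})$, form empirical estimates $\widehat G_{ii'}$ of $v_i^\top Q_j^{-1}v_{i'}$.
2. For $p=(i,s)$ put $\hat n_p=\widehat G_{ii}+s^2$. Say that $p$ and $p'=(i',s')$ *conflict* if $|\widehat G_{ii'}|>\theta\sqrt{\hat n_p\hat n_{p'}}$.
3. Scan the remaining pins in time order. Accept a pin if it conflicts with no pin already accepted at this level.
4. Add the accepted pins to $Q_j$ to obtain $Q_{j+1}$. Apply $Q_{j+1}^{-1}$ recursively by the Woodbury formula, with inner preconditioner $\mathrm{diag}(\hat n_p)$.

The parameters $h,s_1,q,\theta$ are fixed in Section 4.

## 3 SCREENED POSTERIOR VS. EXACT POSTERIOR

The cost of sampling (3) is governed by one matrix.

**Assumption 3.1.** In (3), $\frac49I\preceq H\preceq4I$ and, for some $\kappa\ge1$,
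$$\sum_{i\in\mathcal K}\frac{v_iv_i^\top}{|v_i|}\preceq\kappa I. \tag{5}$$
The numbers $d,n,\kappa,|g|$ and $|b_i|$ for $i\in\mathcal K$ are at most $e^\ell$.

The same matrix appears in the definition of $\ell_1$ Lewis weights (Cohen and Peng, 2015). Without screening, its norm can be of order $\sqrt d$. However, a kink is within reach only with probability about $|v_i|/|a_i|$, which cancels the denominator in (5).

**Proposition 3.2.** Under Assumptions 2.1 and 2.2, screening uses $O(\ell)$ exact solves, and $\mathbb E\|\mu-\pi\|_{\rm TV}\le\epsilon/4$. With probability at least $1-\epsilon/4$, Assumption 3.1 holds with $\kappa=Cr^5\beta^2\ell$.

## 4 LATENT-GIBBS VS. LATENT-IMH

Set
$$q=\big\lceil\sqrt{\ell/\log\ell}\,\big\rceil,\quad s_1=e^{C_1\ell},\quad\theta=\frac{c_1}\ell,\quad\eta=\ell^{-C_0q},\quad h=\frac{\eta^4}{5\kappa^2}.$$
The absolute constants are chosen in this order: $C_1$ large, $c_1$ small, $C_0$ large, and finally the constant in the definition of $\ell$ large. Note that $\eta^q\le e^{-C_0\ell}$.

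The next two theorems do not use the randomness of the data.

**Theorem 4.1 (mixing).** Under Assumption 3.1, the kernel $P$ of Algorithm 1 satisfies, for every law $\nu$,
$$\mathrm{KL}(\nu P\|\mu_\circ)\le(1-h/7)\,\mathrm{KL}(\nu\|\mu_\circ).$$

**Theorem 4.2 (cost of a step).** Under Assumption 3.1, one step from any $z$ with $|z|\le e^{6\ell}$ can be simulated to total variation error $e^{-5\ell}$ with $\ell^{Cq}$ products.

Both proofs rest on one fact: the matrix in (5), measured in the geometry of the current precision matrix, stays small while pins are added.

**Corollary 4.3.** Under Assumption 3.1, $\mu$ can be sampled to total variation error $e^{-\ell}$ with $\kappa^2\exp(C\sqrt{\ell\log\ell})$ products.

**Theorem 4.4 (main result).** Under Assumptions 2.1 and 2.2, Latent-Gibbs has error at most $\epsilon$ and uses at most
$$r^{10}\beta^4\exp\big(C\sqrt{\ell\log\ell}\,\big)$$
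exact solves, all with $F^{-1}$ or $F^{-\top}$. The bound does not depend on $\sigma$, $O$ or the conditioning of $F$. The remaining work, in real arithmetic, is polynomial in $d,n,r,\beta$ and $1/\epsilon$.

**Theorem 4.5 (lower bounds).** For infinitely many $d$ there are families of problems satisfying Assumptions 2.1 and 2.2, with $r=\beta=1$, on which the following hold.

(a) For a Gaussian prior, Gaussian noise and any $\sigma\in[0,1]$, a sampler with error at most $1/4$ that uses only $F$ and $F^{-1}$ needs $cd$ solves.

(b) For the elastic net prior and $\sigma=0$, a sampler that is within $1/4$ of the posterior (2) at the datum $y=0$ needs $cd^{1/9}$ solves, even with transposes.

Latent-IMH uses no adjoint solves. By part (a), no choice of proposal or acceptance rule gives such a method a sublinear cost at constant spectral error.

## 5 CONCLUSIONS

An approximate operator of constant accuracy, together with adjoint solves, reduces posterior sampling to a subpolynomial number of exact solves. This remains true for nonsmooth priors and vanishing noise.

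**Limitations.** The proof uses the Gaussian factor in Assumption 2.2. Its strength may be $d^{-o(1)}$, since rescaling only changes $\beta$, but pure Laplace and pure total variation priors are not covered. Hard constraints are not covered either. We do not know whether polylogarithmically many solves suffice. The constants are large, and we report no numerical experiments.

# APPENDIX

## APPENDIX OUTLINE

- Appendix A states the standard results that we use.
- Appendix B proves Proposition 3.2.
- Appendix C proves two supporting lemmas and then the results of Section 4.

## A STANDARD FACTS

**(F1)** Let $\rho$ be $\alpha$-strongly log-concave. Then $\mathrm{Cov}(\rho)\preceq I/\alpha$, the centered function $\langle v,\cdot\rangle$ is sub-Gaussian with variance $|v|^2/\alpha$, and
$$\tfrac\alpha2W_2^2(\nu,\rho)\le\mathrm{KL}(\nu\|\rho)\le\tfrac1{2\alpha}\mathbb E_\nu|\nabla\log(d\nu/d\rho)|^2$$
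(Bakry et al., 2014). Convolving $\nu$ and $\rho$ with $\mathcal N(0,hI)$ divides their relative entropy by at least $1+\alpha h$ (Chen et al., 2022). Every partition into three sets satisfies $\rho(S_3)\ge c\sqrt\alpha\,\mathrm{dist}(S_1,S_2)\rho(S_1)\rho(S_2)$ (Cousins and Vempala, 2014).

**(F2)** Let $X_k$ be adapted $D\times D$ matrices with $0\preceq X_k\preceq RI$. Then (Tropp, 2011)
$$\mathbb P\Big(\big\|\textstyle\sum_kX_k\big\|\ge2m+Rt\ \text{ and }\ \big\|\sum_k\mathbb E_{k-1}X_k\big\|\le m\Big)\le De^{-t}.$$

**(F3)** Let $B$ be a Brownian motion on $[0,1]$ and $u$ an adapted drift. The law of $B+\int u$ has relative entropy at most $\frac12\mathbb E\int|u|^2$ with respect to Wiener measure. Every law of finite relative entropy has such a representation with equality (Föllmer's theorem; see Lehec, 2013).

**(F4)** Put $\mathrm{kl}(a\|b)=a\log(a/b)-a+b$, which is jointly convex and 1-homogeneous. Consider two marked point processes with bounded total intensities. Their relative entropy up to a bounded stopping time is the expectation, under the first law, of the integral of $\mathrm{kl}$ of their intensities. This follows from the likelihood ratio formula (Brémaud, 1981).

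**(F5)** For $\theta\le1$, the average of $\langle v,\zeta\rangle\langle v',\zeta\rangle$ over $k$ standard Gaussian vectors is within $\theta|v||v'|$ of $\langle v,v'\rangle$, except with probability $Ce^{-c\theta^2k}$.

## B PROOFS OF SECTION 3

*Proof of Proposition 3.2.* The cost is clear. Each exceptional event below has probability at most $\epsilon/C'$, where $C'$ can be made as large as needed through the constant in $\ell$.

**Concentration.** By (F5) we may assume $|v_i|\le\hat c_i\le2|v_i|$ for all $i$. By (F1) we may assume $|\xi|\le e^{\ell/4}$.

The vector $(Kx,e)$ solves the equation that defines $\tilde\xi_0$, so $|\xi_0|\le3|\xi|$. Hence $\hat z$ is within distance 1 of $z_*=-H^{-1}T^\top\xi_0$. Define
$$\Omega_k=\{z:\ |\langle v_i,z-\hat z\rangle|\le k\sqrt\ell\,|v_i|\text{ for all }i\},\qquad k=1,2.$$
The true value of $z$ satisfies $z-z_*=H^{-1}T^\top\xi$, and $\|H^{-1}T^\top\|\le3/2$. Since $\xi$ is centered and 1-strongly log-concave, (F1) and a union bound give
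$$\mathbb E\,\pi(\Omega_1^c)=\mathbb P(z\notin\Omega_1)\le\epsilon/C'.$$

**Total variation.** For $i\notin\mathcal K$, the sign of $r_i$ is constant on $\Omega_2$. So $\mu$ and $\pi$ are proportional on $\Omega_2$, and
$$\|\mu-\pi\|_{\rm TV}\le\mu(\Omega_2^c)+\pi(\Omega_2^c).$$
The sets $\Omega_1$ and $\Omega_2^c$ are at distance at least 1. The isoperimetric inequality in (F1), applied to $\mu$, gives
$$c\,\mu(\Omega_2^c)\le\frac{\mu(\Omega_2\setminus\Omega_1)}{\mu(\Omega_1)}\le\frac{\pi(\Omega_1^c)}{\pi(\Omega_1)}.$$
Thus $\|\mu-\pi\|_{\rm TV}\le C\pi(\Omega_1^c)$, which proves the first claim.

**The matrix inequality.** Suppose the true $z$ lies in $\Omega_1$. Then every $i\in\mathcal K$ satisfies $|\langle a_i,\xi\rangle-b_i^0|\le5\sqrt\ell|v_i|$. So the left side of (5) is at most $\sum_jX_j$, where
$$X_j=\sum_{i\in\text{group }j,\ v_i\ne0}\frac{v_iv_i^\top}{|v_i|}\,\mathbf 1\big\{|\langle a_i,\xi\rangle-b_i^0|\le5\sqrt\ell|v_i|\big\}.$$
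The vectors $v_i$ are deterministic. The matrix $X_j$ depends only on block $j$, and $\|X_j\|\le2\beta$.

Condition on the component of $\xi$ orthogonal to $a_i$. The remaining coordinate has density proportional to $e^{-t^2/2-\varphi(t)}$, where $\varphi$ is $r^2\beta$-Lipschitz. This density is at most $Cr^2\beta$. Therefore
$$\mathbb E[X_j\mid\xi\text{ outside block }j]\preceq Cr^2\beta\sqrt\ell\sum_{i\in\text{group }j}\frac{v_iv_i^\top}{|a_i|}.$$
Moreover,
$$\sum_i\frac{v_iv_i^\top}{|a_i|}=T^\top\Big(\sum_i\frac{a_ia_i^\top}{|a_i|}\Big)T\preceq4r\beta I.$$

Color the blocks with $r^2$ colors so that blocks of the same color are disjoint. Within one color, reveal the blocks one at a time and apply (F2) with $t=\ell$. Summing over the colors gives $\|\sum_jX_j\|\le Cr^5\beta^2\ell$.

Finally, $|g|\le2|\xi_0|+2n\beta$, and $|b_i|\le|v_i|(|\hat z|+4\sqrt\ell)$ for $i\in\mathcal K$. Both are at most $e^\ell$. ∎

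## C PROOFS OF SECTION 4

Sums over $i$ now run over $\mathcal K$. For $Q\succ0$ define
$$\mathsf M(Q)=\sum_i\frac{Q^{-1/2}v_iv_i^\top Q^{-1/2}}{|Q^{-1/2}v_i|}.$$
Since $I/h\preceq Q_0\preceq5I/h$, inequality (5) gives
$$\|\mathsf M(Q_0)\|\le\sqrt{5h}\,\kappa=\eta^2. \tag{6}$$
To *whiten* by $Q$ is to replace each $v_i$ by $Q^{-1/2}v_i$. After whitening we write $v_i=c_iu_i$ with $|u_i|=1$, so that $\mathsf M=\sum_ic_iu_iu_i^\top$ and $c_i\le\|\mathsf M\|$.

### C.1 Supporting lemmas

The first lemma uses a trace power as a potential, as in stochastic localization (Eldan, 2013).

**Lemma C.1.** Let pins of bounded width arrive during $[0,q]$ with a predictable intensity of at most $ds\,dt$ for each $i$. Let $Q(t)$ be $Q_0$ plus the sum of $v_iv_i^\top/s^2$ over the pins up to time $t$. Let $\tau$ be the first time that $\|\mathsf M(Q(t))\|>\eta$. Then $\mathbb P(\tau\le q)\le2d\eta^q$.

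*Proof.* **A trace inequality.** For $X,B\succeq0$ we claim
$$\mathrm{tr}(X+B)^q\le\mathrm{tr}X^q+2^q\big[\mathrm{tr}(X^{q-1}B)+(\mathrm{tr}B)^q\big]. \tag{7}$$
Put $b=\mathrm{tr}B$ and $\lambda^{q-1}=\mathrm{tr}(X^{q-1}B)/b$. Jensen's inequality gives $\mathrm{tr}(X^kB)\le b\lambda^k$ for $0\le k\le q-1$.

Expand $(X+B)^q$ into words. The trace of a word with $m\ge1$ letters $B$ is the trace of a product of $m$ positive semidefinite matrices $B^{1/2}X^kB^{1/2}$. It is at most the product of their traces, hence at most $b^m\lambda^{q-m}\le b\lambda^{q-1}+b^q$. This proves (7).

**Effect of one pin.** Whiten by the current precision matrix, and let $M=\sum_ic_iu_iu_i^\top$, with $\|M\|\le\eta$. For a new pin $(j,s)$ put
$$\omega=\frac{c_j^2}{c_j^2+s^2},\qquad R=(I-\omega u_ju_j^\top)^{1/2}.$$
The new inverse precision is $R^2$. Up to an orthogonal conjugation, the new value of $\mathsf M$ is $X+B$, where
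$$X=RMR,\qquad B=\sum_ic_i\big(|Ru_i|^{-1}-1\big)Ru_iu_i^\top R.$$
Since $R$ is a contraction, $\mathrm{tr}X^q\le\mathrm{tr}M^q$. Also $|Ru_i|^2=1-\omega\langle u_i,u_j\rangle^2$, so
$$|Ru_i|^{-1}-1\le\frac{\omega\langle u_i,u_j\rangle^2}{|Ru_i|}\le\frac{\omega\langle u_i,u_j\rangle^2}{\sqrt{1-\omega}}. \tag{8}$$
Define $\lambda_i$ by $\lambda_i^{q-1}=u_i^\top M^{q-1}u_i$, so that $\sum_ic_i\lambda_i^{q-1}=\mathrm{tr}M^q$. The first inequality in (8) gives $\mathrm{tr}B\le\omega\,u_j^\top Mu_j$. Hence
$$(\mathrm{tr}B)^q\le\omega\eta\lambda_j^{q-1}. \tag{9}$$

Next, $u_i^\top RX^{q-1}Ru_i=u_i^\top R^2(MR^2)^{q-1}u_i$. Expand each $R^2=I-\omega u_ju_j^\top$. Up to a factor of modulus at most 1, each of the $2^q$ terms is a product of numbers $u^\top M^ku'$ with $u,u'\in\{u_i,u_j\}$, whose exponents sum to $q-1$. By Cauchy–Schwarz and Jensen, $|u^\top M^ku'|\le\max(\lambda_i,\lambda_j)^k$. Together with (8), this gives
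$$\mathrm{tr}(X^{q-1}B)\le\frac{2^q\omega}{\sqrt{1-\omega}}\sum_ic_i\langle u_i,u_j\rangle^2\big(\lambda_i^{q-1}+\lambda_j^{q-1}\big). \tag{10}$$

**The drift.** We have
$$\int_{s_0}^\infty\frac{\omega\,ds}{\sqrt{1-\omega}}=c_j\,\mathrm{arsinh}(c_j/s_0)\le C\ell c_j,\qquad\sum_jc_j\langle u_i,u_j\rangle^2\le\eta.$$
Insert (9) and (10) into (7), integrate over $s$, and sum over $j$. Before time $\tau$, the drift of $\Phi(t)=\mathrm{tr}\,\mathsf M(Q(t))^q$ is at most $a\Phi(t)$, where $a=C4^q\ell\eta$.

Thus $e^{-a(t\wedge\tau)}\Phi(t\wedge\tau)$ is a supermartingale. By (6), $\Phi(0)\le d\eta^{2q}$. Also $\Phi(\tau)\ge\eta^q$ and $e^{aq}\le2$. The lemma follows. ∎

The second lemma is a Brascamp–Lieb inequality for measures with kinks. Its proof adapts the argument of Lehec (2013) for the Gaussian case.

**Lemma C.2.** Let $f$ be convex, $C^2$ and 1-Lipschitz, with $f''\le1/s_0$. Let $\rho\propto e^{-W}$, where
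$$W(z)=\tfrac12|z|^2-\langle g,z\rangle+\sum_if(c_i\langle u_i,z\rangle-b_i),$$
with arbitrary $g$ and $b_i$. Suppose $m=\|\sum_ic_iu_iu_i^\top\|\le\eta$. Write $\nu^i,\rho^i$ for the laws of $\langle u_i,z\rangle$ under $\nu,\rho$. Then
$$\sum_ic_i\,\mathrm{KL}(\nu^i\|\rho^i)\le4m\,\mathrm{KL}(\nu\|\rho).$$

*Proof.* **Covariance.** Let $J=\mathbb E_\rho[\nabla W\nabla W^\top]=\mathbb E_\rho\nabla^2W$. The density of $\rho^i$ is at most $\frac12\mathbb E|\partial_{u_i}W|\le\frac12\|J\|^{1/2}$. Since $\int f''\le2$,
$$\mathbb Ef''(c_i\langle u_i,z\rangle-b_i)\le\|J\|^{1/2}/c_i.$$
Thus $\|J\|\le1+m\|J\|^{1/2}$, which gives $\|J\|\le(1+m)^2$. Since $c_i\le m$, we also have $\|J\|\le1+m^2/s_0$. The Cramér–Rao inequality $\mathrm{Cov}(\rho)\succeq J^{-1}$ and (F1) yield
$$0\preceq I-\mathrm{Cov}(\rho)\preceq\min(2m,m^2/s_0)\,I. \tag{11}$$

**A diffusion ending at $\rho$.** Let $\phi$ be the density of $\rho$ relative to the standard Gaussian, and let $G$ be a standard Gaussian vector. Put
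$$D_t(x)=\nabla\log\mathbb E\,\phi(x+\sqrt{1-t}\,G).$$
The solution of $dX=D_t(X)\,dt+dB$ with $X_0=0$ has $X_1\sim\rho$.

We have $(1-t)\nabla D_t(x)=\mathrm{Cov}(\rho')-I$, where $\rho'$ is the law of $G$ reweighted by $\phi(x+\sqrt{1-t}\,G)$. This law has the same form as $\rho$, with $m$ replaced by $m\sqrt{1-t}$. By (11),
$$-L_tI\preceq\nabla D_t\preceq0,\qquad L_t=\min\big(2m/\sqrt{1-t},\ m^2/s_0\big).$$
Write $\|\cdot\|_2$ for the norm of $L^2[0,1]$. Then $\|L\|_2^2\le Cm^2\ell\le1/9$.

**Coupling.** Assume $\mathrm{KL}(\nu\|\rho)<\infty$. Reweight the driving path by $(d\nu/d\rho)(X_1)$ and apply (F3). We obtain a process
$$dY=(D_t(Y)+w_t)\,dt+dB,\qquad Y_1\sim\nu,\qquad\tfrac12\mathbb E\|w\|_2^2=\mathrm{KL}(\nu\|\rho).$$
Let $X$ be driven by this same $B$. For a fixed $i$, define $Z$ by $Z_0=0$ and
$$dZ=(D_t(Z)+\alpha_tu_i)\,dt+dB,\qquad\alpha_t=\langle u_i,\ D_t(Y)+w_t-D_t(Z)\rangle.$$
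Then $\langle u_i,Z_t\rangle=\langle u_i,Y_t\rangle$ for all $t$. By (F3) and data processing,
$$\mathrm{KL}(\nu^i\|\rho^i)\le\tfrac12\mathbb E\|\alpha\|_2^2.$$

Because $\nabla D_t\preceq0$, we have $|Y_t-X_t|\le\|w\|_2$ and $|Z_t-X_t|\le\|\alpha\|_2$. The process $\bar w=w+D(Y)-D(X)$ does not depend on $i$, and it satisfies
$$\|\bar w\|_2\le\tfrac43\|w\|_2,\qquad\|\alpha\|_2\le\|\langle u_i,\bar w\rangle\|_2+\tfrac13\|\alpha\|_2.$$
So $\|\alpha\|_2^2\le\frac94\|\langle u_i,\bar w\rangle\|_2^2$. Multiplying by $c_i$ and summing over $i$ gives at most $\frac94m\|\bar w\|_2^2\le4m\|w\|_2^2$. Taking expectations proves the lemma. ∎

### C.2 Proof of Theorem 4.1

We follow the entropy conservation strategy of Chen and Eldan (2022), using the pins as the localization process.

Fix $w$, and let $\rho$ be the conditional law of $z$ given $w$ under $\mu_\circ$. Its quadratic part has precision $Q_0$. Let $\nu'$ be any law with $\mathcal D=\mathrm{KL}(\nu'\|\rho)<\infty$. We claim
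$$\mathrm{KL}(\text{pins under }\nu'\ \|\ \text{pins under }\rho)\le\mathcal D/2. \tag{12}$$
Relative entropy is continuous along increasing $\sigma$-fields. It therefore suffices to treat the pins of width at most $\bar s<\infty$.

Reveal these pins at independent uniform times in $[0,1]$. Let $\nu_t$ and $\rho_t$ be the conditional laws of $z$ at time $t$. By (4), $\rho_t$ has quadratic part $Q(t)$ and kink function $(1-t)f_{s_0}+tf_{\bar s}$. For $t<\tau$, Lemma C.2 applies to $\rho_t$ after whitening by $Q(t)$.

The two pin processes have intensities $\nu_t(k_{i,s})$ and $\rho_t(k_{i,s})$. We compare them separately for narrow and wide pins.

**Narrow pins.** The function $k_{i,s}$ depends only on $\langle u_i,z\rangle$ and takes values in $[0,1]$. Convexity and homogeneity of $\mathrm{kl}$ give
$$\mathrm{kl}\big(\nu_t(k_{i,s})\|\rho_t(k_{i,s})\big)\le\mathrm{KL}(\nu_t^i\|\rho_t^i).$$
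Integrate over $s\le c_i$ and sum over $i$. By Lemma C.2, the total is at most $4\eta\,\mathrm{KL}(\nu_t\|\rho_t)$.

**Wide pins.** The function $b\mapsto\mathrm{kl}(e^{-a^2/2}\|e^{-b^2/2})$ vanishes together with its derivative at $b=a$. Its second derivative is $e^{-a^2/2}+(b^2-1)e^{-b^2/2}\le2$. So it is at most $(a-b)^2$.

Let $(Y,X)$ be an optimal coupling of $\nu_t$ and $\rho_t$. By convexity,
$$\sum_i\int_{c_i}^\infty\mathrm{kl}\big(\nu_t(k_{i,s})\|\rho_t(k_{i,s})\big)\,ds\le\sum_ic_i\,\mathbb E\langle u_i,Y-X\rangle^2\le2\eta\,\mathrm{KL}(\nu_t\|\rho_t).$$
The last step uses (F1).

The chain rule gives $\mathbb E_{\nu'}\mathrm{KL}(\nu_t\|\rho_t)\le\mathcal D$. By (F4), the pins up to time $\tau\wedge1$ therefore contribute at most $6\eta\mathcal D$.

**After the stopping time.** Let $\phi=d\nu'/d\rho$. By data processing, the later pins contribute at most
$$\mathbb E_{\nu'}\big[\mathbf 1_{\tau\le1}\mathrm{KL}(\nu_\tau\|\rho_\tau)\big]=\mathbb E_\rho\big[\mathbf 1_{\tau\le1}\mathrm{Ent}_{\rho_\tau}\phi\big]\le\mathbb E_\rho\big[\mathbf 1_{\tau\le1}\,\mathrm{kl}(\phi(z)\|1)\big].$$
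Lemma C.1 holds conditionally on every value of $z$. So the right side is at most $2d\eta^q\mathcal D$. Since $6\eta+2d\eta^q\le1/2$, (12) follows.

**Conclusion.** Let $\mathcal D_0=\mathrm{KL}(\nu\|\mu_\circ)$, and let $\mathcal D_1$ be the relative entropy of the two laws of $w$. By the chain rule and (12), the two laws of $(w,\text{pins})$ have relative entropy at most $\mathcal D_1+\frac12(\mathcal D_0-\mathcal D_1)$.

By (F1), $\mathcal D_1\le\mathcal D_0/(1+4h/9)$. The bound is therefore at most $(1-h/7)\mathcal D_0$. Step 3 of Algorithm 1 cannot increase relative entropy. ∎

### C.3 Proof of Theorem 4.2

Call an event *negligible* if its probability is at most $e^{-6\ell}$. We use $O(q)$ such events.

**Discarded pins.** For each $i$, the sum of $s^{-2}$ has mean at most $1/s_0$ over all pins, and at most $1/s_1$ over the discarded pins. Apply Markov's inequality. Outside a negligible event, $\|Q\|$ and $|g'|$ are at most $e^{C\ell}$, and discarding changes $Q$ and $g'$ by at most $e^{C\ell}/s_1$. Here $C$ does not depend on $C_1$. Since $Q\succeq I$, a large $C_1$ makes the change in the Gaussian law at most $e^{-6\ell}$.

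We first analyze Algorithm 2 with exact Gaussian draws.

**The remaining pins stay Poisson.** Let $\Pi_j$ be the set of time-stamped pins remaining at level $j$. Given a batch, call a point *blocked* if it conflicts with an earlier member of that batch. The scan produces a given conflict-free batch exactly when $\Pi_j$ consists of that batch and an arbitrary set of blocked points.

By induction, given the earlier sketches and batches, $\Pi_j$ is a Poisson process with intensity at most $ds\,dt$. Place level $j$ on the time interval $[j,j+1]$. In the filtration generated by the sketches and accepted pins, the accepted pins then satisfy the hypothesis of Lemma C.1. Outside a negligible event, $\|\mathsf M(Q_j)\|\le\eta$ for all $j\le q$.

Fix a level at which this bound holds. For $p=(i,s)$ put
$$n_p=v_i^\top Q_j^{-1}v_i+s^2,\qquad\psi_p=Q_j^{-1/2}v_i/\sqrt{n_p}.$$
Then
$$|\psi_p|\le1,\qquad\sum_i\int_0^\infty\psi_p\psi_p^\top\,ds=\tfrac\pi2\,\mathsf M(Q_j)\preceq2\eta I. \tag{13}$$
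By (F5), outside a negligible event the following hold for all possible pins:

- $|\hat n_p/n_p-1|\le\theta/10$;
- conflicting pins satisfy $|\langle\psi_p,\psi_{p'}\rangle|\ge\theta/2$;
- nonconflicting pins satisfy $|\langle\psi_p,\psi_{p'}\rangle|\le2\theta$.

**Termination.** By (13), the pins that conflict with a given pin have total intensity at most $8\eta/\theta^2\le\sqrt\eta$. So each point is blocked with probability at most $\sqrt\eta$. On the events above, the expected number of pins left after $q$ levels is at most $ns_1\eta^{q/2}$. For large $C_0$ this is at most $e^{-6\ell}$.

**Each batch is nearly orthogonal.** This step is a variant of the random subdictionary bound of Tropp (2008). Realize $\Pi_j$ as a thinning of a homogeneous Poisson process of total mass $\Lambda=|\mathcal K|(s_1-s_0)$. Outside a negligible event, that process has at most $2\Lambda$ points. Given their times, its pins $p_1,p_2,\dots$ are independent and uniform.

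Let $\psi_k=\psi_{p_k}$ if $p_k$ is accepted, and $\psi_k=0$ otherwise. Let $L$ be the strictly lower triangular part of the Gram matrix of the $\psi_k$, with rows $l_k^\top$. We apply (F2) and (13) three times, each with negligible failure probability.

1. We have $\|\sum_k\psi_k\psi_k^\top\|\le C\ell$.
2. Condition on $p_k$ and consider the sum of $\min(\langle\psi_{p_k},\psi_{p_{k'}}\rangle^2,4\theta^2)$ over $k'<k$. It bounds $|l_k|^2$ and has mean at most $4\eta$. A union bound over $k$ gives $|l_k|^2\le R:=C(\eta+\theta^2\ell)$ for all $k$.
3. The matrices $l_kl_k^\top\mathbf 1\{|l_k|^2\le R\}$ are adapted. The conditional mean of the $k$th is at most $2\eta/\Lambda$ times the Gram matrix of $\psi_1,\dots,\psi_{k-1}$. By item 1, the sum of these means has norm at most $C\eta\ell$.

It follows that
$$\|L\|^2=\Big\|\sum_kl_kl_k^\top\Big\|\le C(\eta\ell+\theta^2\ell^2)\le\tfrac1{64}$$
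for small $c_1$.

Let $W$ have one column $v_i$ for each accepted pin. The Woodbury formula reads
$$Q_{j+1}^{-1}=Q_j^{-1}-Q_j^{-1}W\,\Gamma^{-1}W^\top Q_j^{-1},\qquad\Gamma=\mathrm{diag}(s_p^2)+W^\top Q_j^{-1}W. \tag{14}$$
After symmetric scaling by $\mathrm{diag}(n_p)^{-1/2}$, the matrix $\Gamma$ is a principal submatrix of $I+L+L^\top$. After scaling by $\mathrm{diag}(\hat n_p)^{-1/2}$, its spectrum therefore lies in $[1/2,3/2]$.

**Cost and accuracy.** Let $S_0$ approximate $Q_0^{-1}$ by $C\ell^2$ Richardson iterations. Define $S_{j+1}$ by (14), with $S_j$ in place of $Q_j^{-1}$ and with the inner inverse replaced by $C\ell^2$ terms of the preconditioned Neumann series.

These maps are linear, and every matrix in (14) has norm at most $e^{C\ell}$. So the errors $\delta_j=\|S_j-Q_j^{-1}\|$ satisfy
$$\delta_0\le e^{-\ell^2},\qquad\delta_{j+1}\le e^{C\ell}(\delta_j+e^{-\ell^2}).$$
Since $q=o(\ell)$, we get $\delta_j\le e^{-\ell^2/2}$ for all $j\le q$. One application of $S_j$ costs at most $(C\ell^2)^{j+1}$ products.

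A vector $\zeta\sim\mathcal N(0,Q_j)$ is a sum of independent Gaussian terms and costs $O(1)$ products. We use $S_j\zeta$ for the sketches, and $S_q(g'+\zeta)$ for the output. Each is within $e^{C\ell}\delta_j$ in total variation of the corresponding exact draw. The whole computation can thus be coupled with the exact one outside a negligible event. Its total cost is $\ell^{Cq}$. ∎

### C.4 Proofs of Corollary 4.3 and Theorem 4.4

Taking the trace of (5) gives $\sum_i|v_i|\le\kappa d$. By (F1), the initial relative entropy is at most
$$C(d+|g|^2+\kappa^2d^2)\le e^{5\ell}.$$
By Theorem 4.1, after $\lceil70\ell/h\rceil\le e^{3\ell}$ exact steps it is at most $e^{-5\ell}$.

The Wasserstein bound in (F1) shows that every exact iterate has second moment at most $e^{6\ell}$. It therefore violates $|z|\le e^{6\ell}$ with probability at most $e^{-6\ell}$.

Couple the implemented chain to the exact one step by step, using Theorem 4.2. With Pinsker's inequality, the distance of the output from $\mu$ is at most
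$$e^{-5\ell/2}+2e^{3\ell}e^{-5\ell}+ns_0\le e^{-\ell}.$$
The number of products is at most $\kappa^2\ell^{Cq}\le\kappa^2\exp(C\sqrt{\ell\log\ell})$. This proves Corollary 4.3.

For Theorem 4.4, run this sampler with the value of $\kappa$ from Proposition 3.2. The error is at most $\epsilon/4+\epsilon/4+e^{-\ell}\le\epsilon$. All iteration counts are fixed in advance, so the bound on solves holds on every run. Stopping on the negligible event that more than $2ns_1$ pins are kept makes the remaining work $e^{O(\ell)}$. ∎

### C.5 Proof of Theorem 4.5

In both parts, $x=(x_1,x_2)$ and
$$F=\begin{pmatrix}I&E\\0&I\end{pmatrix},\qquad\widetilde F=I,\qquad O=[I\ \ 0].$$
A solve with $F^{\pm1}$ is one product with $E$, and an adjoint solve is one product with $E^\top$. We draw $E$ at random and count the output $\hat x_2$ as one extra query.

**(a)** Let $E=U/2$, where $U$ is a Haar orthogonal $k\times k$ matrix, so that $d=3k$. Then $y\sim\mathcal N(0,(5/4+\sigma^2)I)$ is independent of $U$.

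Suppose the sampler makes $t$ solves. We may take its $t+1$ queries to be orthonormal. Given the past, the image of each query under $U$ is uniform on the unit sphere orthogonal to the earlier images. The images therefore span a uniformly random subspace that is independent of $y$.

This subspace contains $U\hat x_2$. So the squared cosine of the angle between $y$ and $U\hat x_2$ has mean at most $(t+1)/k$. The cosine exceeds $1/4$ with probability at most $16(t+1)/k$.

For an exact posterior sample, the cosine converges in probability to $\frac12(5/4+\sigma^2)^{-1/2}\ge1/3$. Hence $16(t+1)/k\ge3/4-o(1)$.

**(b)** Let $G$ be a standard Gaussian $k\times(k+1)$ matrix. Let $E$ consist of $m$ stacked copies of $G/(6\sqrt{km})$. Then $\|E\|\le1/2$ with probability $1-o(1)$.

Take the prior proportional to $e^{-|x|^2/2-\|x\|_1}$. At $y=0$ we have $x_1=-Ex_2$, and $x_2$ has potential
$$W(x_2)=\tfrac12|x_2|^2+\tfrac12|Ex_2|^2+\|x_2\|_1+\frac{\sqrt m}{6\sqrt k}\|Gx_2\|_1.$$
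The identity $\mathbb E\langle x_2,\nabla W\rangle=k+1$ gives $\mathbb E|Gx_2|\le Ck^{3/2}/\sqrt m$. Along a unit null vector of $G$, the conditional density of $x_2$ is at most $C\sqrt k$. So $|x_2|\ge c/\sqrt k$ with probability at least $0.9$.

An accurate sampler therefore finds, with probability at least $1/2$, a unit vector $z$ with
$$|Gz|\le\delta:=Ck^2/\sqrt m.$$

We show that this is unlikely with at most $k-2$ solves. The argument uses the conditional Gaussian structure of a queried matrix, as in Braverman et al. (2020).

Let $\mathcal U$ be the span of the adjoint queries. Let $\mathcal V$ be the span of the forward queries and $z$. Choose a unit vector $u\in\mathbb R^k$ orthogonal to $\mathcal U+G\mathcal V$. Given all the answers and $(I-uu^\top)G$, the row $u^\top G$ is a standard Gaussian vector in $\mathcal V^\perp$.

The kernel of $(I-uu^\top)G$ has dimension at least 2, so it contains a unit vector $z'\perp z$. With conditional probability at least $\delta/2$, we have $|Gz'|=|u^\top Gz'|\le\delta$.

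If also $|Gz|\le\delta$, then the $k$th singular value of $G$ is at most $2\delta$. In that case some row of $G$ is within $2\delta\sqrt k$ of the span of the other rows. Each such distance is the norm of a two-dimensional standard Gaussian vector. So this event has probability at most $2k^2\delta^2$.

It follows that
$$\mathbb P(|Gz|\le\delta)\le4k^2\delta,$$
which is below $1/2$ when $m=C'k^8$ with $C'$ large. The sampler thus needs at least $k-1$ solves, while $d=O(k^9)$. ∎
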